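\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\title{When Opinions Follow Their Equilibria: Exact Criteria and Sharp Constants on Finite, Uniformly Aperiodic Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when convergence of the instantaneous equilibria of an opinion model on a finite switching network forces convergence of the opinions. A theorem in [C. Griffin, arXiv:2012.05985] asserts that a vanishing product of contraction constants is enough. We refute this with two agents and replace it with two necessary and sufficient conditions on the network. The first concerns Friedkin--Johnsen dynamics with bounded, time-varying preferences, on uniformly aperiodic networks in which social power is bounded below. There the assertion holds exactly when social power is asymptotic to vectors that are stationary for the current network up to a summable error. The second concerns general contractions, possibly signed or nonlinear, that are dominated by a network with self-weights bounded below and have non-negative self-influence. There it holds exactly when finite-horizon social power has uniformly bounded variation. Neither result assumes connectivity or a rate of convergence of the equilibria. If $N$ agents have non-negative influences and self-weights at least $1/2$, and the networks share a positive stationary vector, then errors in the equilibria are amplified by at most $2^{N+1}-3$, and by at most $2N-1$ in the doubly stochastic case. Both constants are optimal.
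\end{abstract}

\section{Introduction}
A time-varying opinion model is often analyzed by freezing time, computing the equilibrium and passing to the limit. In this paper we characterize, within two broad classes of switching networks, those on which this method is valid. The question comes from the peer-pressure model of Semonsen et al.\ \cite{SGSR} and its correction by Griffin \cite{G20}. If the graph is allowed to change, that model reads:
\begin{equation}
\x_k=\left(\mathbf{S}+\rho_k\mathbf{D}_k\right)^{-1}\left(\mathbf{S}\x^++\rho_k\mathbf{A}_k\x_{k-1}\right).
\label{eqn:Pressure}
\end{equation}
Here $\x_k\in\mathbb{R}^N$ lists the opinions of $N\geq2$ agents, $\x^+$ lists their preferences, $\mathbf{S}$ is the diagonal matrix of stubbornness coefficients $s_i>0$ and $\rho_k>0$ is the pressure. The weight matrix $\mathbf{A}_k$ is symmetric and non-negative, and its row sums $d_{k,i}>0$ form the diagonal matrix $\mathbf{D}_k$. On a fixed connected graph with $\rho_k\to\infty$, the equilibria tend to $\bar{x}\one$, where $\bar{x}=\sum_is_ix_i^+/\sum_is_i$ does not depend on the graph \cite{SGSR}. To pass from equilibria to opinions, \cite{G20} uses the following statement.

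\begin{claim}[Theorem 3.1 of \cite{G20}]
Let $f_k$ be maps of a Banach space with $\norm{f_k(\x)-\x_k^*}\leq\alpha_k\norm{\x-\x_k^*}$ for all $\x$, where $0\leq\alpha_k<1$. If $\x_k^*\to\x^*$ and $\prod_k\alpha_k=0$, then every sequence $\x_k=f_k(\x_{k-1})$ converges to $\x^*$.
\label{claim}
\end{claim}

We show that the claim is false, and that for opinion dynamics its truth is decided by a property of the network. A \textit{network} is a sequence $\W_k=(w_{k,ij})$, $k\geq1$, of row-stochastic $N\times N$ matrices. A \textit{Friedkin--Johnsen system} \cite{FJ} on it is a recursion:
\begin{equation}
\x_k=(\I-\Lam_k)\W_k\x_{k-1}+\Lam_k\x_k^+,
\label{eqn:FJ}
\end{equation}
where $\Lam_k$ is diagonal with entries $\lambda_{k,i}\in[0,1]$. Equation \eqref{eqn:Pressure} is the case $\W_k=\mathbf{D}_k^{-1}\mathbf{A}_k$, $\lambda_{k,i}=s_i/(s_i+\rho_kd_{k,i})$ and $\x_k^+=\x^+$. An \textit{equilibrium} $\x_k^*$ is a fixed point of the $k$-th update. With $\M_k=(\I-\Lam_k)\W_k$ we then have:
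\begin{equation}
\x_k-\x_k^*=\M_k(\x_{k-1}-\x_k^*).
\label{eqn:General}
\end{equation}
A system of the form \eqref{eqn:General} is \textit{stable} if $\M_n\cdots\M_{m+1}\to0$ as $n\to\infty$ for every $m$. This holds if $\norm{\M_k}\leq\alpha_k\in(0,1)$ and $\prod_k\alpha_k=0$. Throughout, $\norm{\cdot}$ is the maximum norm on column vectors or the induced matrix norm, and $\norm{\cdot}_1$ is the sum norm on row vectors. Inequalities, absolute values and squares of vectors are entrywise.

Probability row vectors $\pi_k$, $k\geq0$, with $\pi_{k-1}=\pi_k\W_k$ form an absolute probability sequence in the sense of Kolmogorov \cite{K36}. One always exists, by compactness. We call $\pi_k$ \textit{social power}, since $\pi_k\x_k$ is conserved when no agent is stubborn. Our main results, Theorems \ref{thm:Bounded} and \ref{thm:General}, give necessary and sufficient conditions for Claim \ref{claim} in terms of the motion of social power. The first is for \eqref{eqn:FJ} with bounded preferences, and assumes uniform aperiodicity and a lower bound on social power. The second is for \eqref{eqn:General} with $\M_k$ dominated by $\W_k$, and assumes nothing about the network except a lower bound on self-weights. Theorem \ref{thm:Sharp} gives optimal constants when social power is constant and positive, influence is non-negative and self-weights are at least $1/2$.

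Earlier work on time-varying Friedkin--Johnsen systems gives conditions for stability \cite{PTCF,SR25} or treats vanishing stubbornness on a fixed network \cite{BVGY}. For general contractions, the usual route to convergence restricts the variation of the fixed points or of the parameters (see e.g., \cite{Z18}). We restrict neither the variation of the equilibria nor that of the stubbornness. Our methods owe most to the theory of averaging without stubbornness. Touri and Nedi\'c \cite{TN14} build Lyapunov functions from absolute probability sequences. Trajectories of reciprocal averaging systems are known to have finite length \cite{C11,HT13}, and the use of sorted partial sums goes back at least to \cite{HT13}. For a finite set of matrices, finite length is equivalent to convergence of all infinite products \cite{DL92,VEB00}. Thus, when social power is constant, the new point is not that some bound exists. It is the optimal bound, and its independence of the weights and of the stationary vector. For one fixed doubly stochastic matrix, disturbances of the form \eqref{eqn:General} are studied in \cite{FCFZ}.

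The next section gives the counter-examples. We then prove the two convergence theorems and use them to determine when \eqref{eqn:Pressure} reaches $\bar{x}\one$.

\section{Counter-Examples to Convergence}\label{sec:Counter}
Take the inputs $\mathbf{S}=\I_2$, $\x^+=\langle0.1,0.5\rangle$ and $\rho_k=k$, for which \cite{G20} observes convergence, but let the weights alternate:
\begin{displaymath}
\mathbf{A}_k=\begin{bmatrix}2&2\\2&2\end{bmatrix}\quad(k\text{ odd}),\qquad
\mathbf{A}_k=\begin{bmatrix}3&1\\1&1\end{bmatrix}\quad(k\text{ even}).
\end{displaymath}
If $a_k$ is the off-diagonal entry, the equilibria and contraction constants of \eqref{eqn:Pressure} are:
\begin{displaymath}
\x_k^*=\langle0.3,0.3\rangle+\frac{0.2}{1+2ka_k}\langle-1,1\rangle,\qquad\alpha_k=\frac{4k}{1+4k}.
\end{displaymath}
Claim \ref{claim} applies and predicts consensus at $0.3$. In fact (see Appendix \ref{sec:Limit}):
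\begin{equation}
\lim_{k\to\infty}\x_k=\langle0.32,0.32\rangle.
\label{eqn:WrongLimit}
\end{equation}
The proof in \cite{G20} needs the sum $\sum_{j<n}\alpha_{j+1}\cdots\alpha_n\lVert\x_{j+1}^*-\x_j^*\rVert$ to tend to zero. Here $\lVert\x_{j+1}^*-\x_j^*\rVert$ and $1-\alpha_j$ both have order $1/j$, so it does not.

A different failure occurs on the fixed loopless graph $K_2$ with unit weight. Keep $\mathbf{S}$ and $\x^+$, and put $u_k=(-1)^k(x_{k,2}-x_{k,1})$ and $\lambda_k=1/(1+\rho_k)$. Then:
\begin{displaymath}
u_k=(1-\lambda_k)u_{k-1}+0.4(-1)^k\lambda_k.
\end{displaymath}
Let $\rho_k=k$ for even $k$ and $\rho_k=k^2$ for odd $k$. The odd steps are a summable perturbation, so $u_k\to0.4$ and there is no consensus. This pressure is not monotone, but it meets the stated hypotheses of Theorem 4.1 of \cite{G20}, namely $\rho_k\to\infty$ and $\prod_k\alpha_k=0$.

The second failure is caused by periodicity, which we exclude by assumption. The first is caused by oscillating social power. We now show that, under our hypotheses, the motion of social power is the only remaining obstruction.

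\section{A Convergence Theorem for Bounded Preferences}
We begin with an identity. Given $n$ and a row vector $\y_n$, define $\y_{k-1}=\y_k\M_k$ for $k\leq n$. For any $\z\in\mathbb{R}^N$, equation \eqref{eqn:General} says that $\x_k-\z=\M_k(\x_{k-1}-\z)+(\I-\M_k)(\x_k^*-\z)$. Therefore:
\begin{equation}
\y_n(\x_n-\z)=\y_m(\x_m-\z)+\sum_{k=m+1}^n\y_k(\I-\M_k)(\x_k^*-\z),
\label{eqn:Dual}
\end{equation}
where $\y_k(\I-\M_k)=\y_k-\y_{k-1}$. In this section we make two assumptions on the network.
\begin{enumerate}
\item[(H1)] There is a social power sequence $\pi_k$ whose entries are all at least some $c>0$.
\item[(H2)] (Uniform aperiodicity.) There is a $\gamma>0$ so that for all $k$ and all $\h\in\mathbb{R}^N$:
\begin{displaymath}
\sum_{i,j}(\W_k\W_k^T)_{ij}|h_i-h_j|\geq\gamma\sum_{i,j}w_{k,ij}|h_i-h_j|.
\end{displaymath}
\end{enumerate}
Assumption (H1) defines the class $\mathcal{P}^*$ of \cite{TN14}, and (H2) is a variant of the weak aperiodicity used there. If all $w_{k,ii}\geq\gamma$, then (H2) holds because $(\W_k\W_k^T)_{ij}\geq w_{k,ij}w_{k,jj}$. If in addition the weights crossing each cut in the two directions agree up to a fixed factor (cut-balance), then (H1) holds \cite{TN14}.

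Self-weights are not essential. On a fixed connected non-bipartite graph, the normalized degrees give (H1). Any two agents are joined by a walk of even length, so the left side of (H2) is at least a constant times $\max_ih_i-\min_ih_i$, and (H2) holds too.

\begin{theorem}
Assume (H1) and (H2). The following are equivalent.
\begin{enumerate}
\item[(a)] In every stable system \eqref{eqn:FJ} with bounded preferences $\x_k^+$ and equilibria $\x_k^*\to\x^*$, we have $\x_k\to\x^*$.
\item[(b)] Statement (a) holds for the systems with $\Lam_k=\lambda_k\I$, $0<\lambda_k<1$, $\lambda_k\to0$ and $\prod_k(1-\lambda_k)=0$.
\item[(c)] There are row vectors $\nu_k$ so that:
\begin{displaymath}
\lim_{k\to\infty}\norm{\nu_k-\pi_k}_1=0\qquad\text{and}\qquad\sum_{k=1}^\infty\norm{\nu_k(\I-\W_k)}_1<\infty.
\end{displaymath}
\end{enumerate}
\label{thm:Bounded}
\end{theorem}

The proof uses Gini's mean difference $G(\mu,\h)=\sum_{i,l}\mu_i\mu_l|h_i-h_l|$.

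\begin{lemma}
If $\mu$ is a probability row vector and $\K$ is row-stochastic, then:
\begin{displaymath}
G(\mu\K,\h)-G(\mu,\K\h)\geq\sum_j\mu_j^2\sum_{i,l}K_{ji}K_{jl}|h_i-h_l|.
\end{displaymath}
\label{lem:Gini}
\end{lemma}
\begin{proof}
The left side equals:
\begin{displaymath}
\sum_{j,j'}\mu_j\mu_{j'}\Bigl(\sum_{i,l}K_{ji}K_{j'l}|h_i-h_l|-\Bigl|\sum_{i,l}K_{ji}K_{j'l}(h_i-h_l)\Bigr|\Bigr).
\end{displaymath}
Every term is non-negative. Keep those with $j=j'$, in which the second inner sum vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Bounded}]
The systems in (b) are stable, so (a) implies (b).

\medskip\noindent\textit{(c) implies (a).} Let $B$ bound all $\lVert\x_k^+\rVert$ and $\norm{\x_k^*}$. Let $\kappa$ be the least non-zero value of $|x_i^*-x_j^*|$, with $\kappa=1$ if there is none. The quantities
\begin{displaymath}
\epsilon_m=\sup_{k>m}\max_i\left|\frac{\nu_{k,i}}{\pi_{k,i}}-1\right|,\qquad\delta_m=\sup_{k>m}\norm{\x_k^*-\x^*}
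\end{displaymath}
tend to zero. Take $m$ with $\epsilon_m\leq1/2$ and $\delta_m\leq\kappa/4$. Fix $n>m$, let $\y_n$ be a coordinate vector and let $\y_{k-1}=\y_k\M_k$. Sums over $k$ run from $m+1$ to $n$ unless marked otherwise. Define:
\begin{displaymath}
h_{k,i}=\frac{y_{k,i}}{\pi_{k,i}}\in[0,1/c],\qquad\tilde{y}_{k,i}=\nu_{k,i}h_{k,i},\qquad\ell_k=\y_k\Lam_k\one.
\end{displaymath}
Then $|\tilde{\y}_k-\y_k|\leq\epsilon_m\y_k$ for $k>m$. Since $\ell_k=\y_k\one-\y_{k-1}\one$, we also have $\sum_k\ell_k\leq1$.

We first show that $\tilde{\y}_k$ is invariant under $\M_k$ up to a summable error. For fixed $k$, put $K_{ji}=\pi_{k,i}w_{k,ij}/\pi_{k-1,j}$. This matrix is row-stochastic and $\pi_{k-1}\K=\pi_k$. The vector $\K\h_k-\h_{k-1}$ has entries $(\y_k\Lam_k\W_k)_j/\pi_{k-1,j}\geq0$, so its $\pi_{k-1}$-mean is $\ell_k$. Hence $G(\pi_{k-1},\h_{k-1})\leq G(\pi_{k-1},\K\h_k)+2\ell_k$. By Lemma \ref{lem:Gini}, (H1) and (H2):
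\begin{align*}
G(\pi_k,\h_k)-G(\pi_{k-1},\h_{k-1})+2\ell_k&\geq\sum_{i,l}\pi_{k,i}\pi_{k,l}(\W_k\W_k^T)_{il}|h_{k,i}-h_{k,l}|\\
&\geq\gamma c^2\sum_{i,j}w_{k,ij}|h_{k,i}-h_{k,j}|.
\end{align*}
Since $G(\pi_n,\h_n)\leq2\pi_n\h_n=2$, the left sides sum to at most $4$. Next:
\begin{displaymath}
(\tilde{\y}_k\W_k-\tilde{\y}_k)_j=\sum_i\nu_{k,i}w_{k,ij}(h_{k,i}-h_{k,j})+h_{k,j}(\nu_k\W_k-\nu_k)_j.
\end{displaymath}
Using $0\leq\nu_{k,i}\leq\frac32$ and $\norm{\tilde{\y}_k(\W_k-\M_k)}_1\leq\frac32\ell_k$, we obtain:
\begin{equation}
\sum_k\norm{\tilde{\y}_k(\I-\M_k)}_1\leq C_1:=\frac{6}{\gamma c^2}+\frac1c\sum_{k=1}^\infty\norm{\nu_k(\I-\W_k)}_1+\frac32.
\label{eqn:C1}
\end{equation}

We next bound the cost of replacing $\y_k$ by $\tilde{\y}_k$ in \eqref{eqn:Dual}. Let $v_{k,i}=\sum_jM_{k,ij}(x_{k,j}^*-x_{k,i}^*)^2$. Expanding the square and using $(\I-\M_k)\x_k^*=\Lam_k\x_k^+$ gives:
\begin{displaymath}
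v_{k,i}=-\bigl((\I-\M_k)(\x_k^*)^2\bigr)_i+\lambda_{k,i}\bigl(2x_{k,i}^*x_{k,i}^+-(x_{k,i}^*)^2\bigr).
\end{displaymath}
The last term is at most $B^2\lambda_{k,i}$. Since $\mathbf{v}_k\geq0$ and $\y_k\leq2\tilde{\y}_k\leq3\y_k$, inequality \eqref{eqn:C1} yields:
\begin{displaymath}
\sum_k\y_k\mathbf{v}_k\leq2\sum_k\tilde{\y}_k\mathbf{v}_k\leq B^2(2C_1+3).
\end{displaymath}
Furthermore:
\begin{displaymath}
\bigl((\I-\M_k)(\x_k^*-\x^*)\bigr)_i=\lambda_{k,i}(x_{k,i}^+-x_i^*)+\sum_jM_{k,ij}(x_j^*-x_i^*).
\end{displaymath}
If $x_i^*\neq x_j^*$, then $|x_{k,j}^*-x_{k,i}^*|\geq\frac12|x_j^*-x_i^*|\geq\kappa/2$. So the last sum has absolute value at most $4v_{k,i}/\kappa$, and:
\begin{equation}
\sum_k\y_k\bigl|(\I-\M_k)(\x_k^*-\x^*)\bigr|\leq C_2:=2B+\frac{4B^2(2C_1+3)}{\kappa}.
\label{eqn:C2}
\end{equation}
Now take $\z=\x^*$ in \eqref{eqn:Dual} and write $\y_k=\tilde{\y}_k+(\y_k-\tilde{\y}_k)$ in the sum. The coordinate $\y_n$ was arbitrary, so \eqref{eqn:C1} and \eqref{eqn:C2} give:
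\begin{displaymath}
\norm{\x_n-\x^*}\leq\norm{\M_n\cdots\M_{m+1}}\norm{\x_m-\x^*}+C_1\delta_m+C_2\epsilon_m.
\end{displaymath}
The constants do not depend on $m$ or $n$. Letting $n\to\infty$ and then $m\to\infty$ proves (a).

\medskip\noindent\textit{(b) implies (c).} Suppose (c) fails, and define:
\begin{displaymath}
R_k(\epsilon)=\min\left\{\norm{\nu(\I-\W_k)}_1:\norm{\nu-\pi_k}_1\leq\epsilon\right\}.
\end{displaymath}
Then $\sum_kR_k(\epsilon)=\infty$ for some $\epsilon>0$. Otherwise we could choose $k_1<k_2<\cdots$ with $\sum_{k\geq k_r}R_k(1/r)\leq2^{-r}$, and the minimizers for $R_k(1/r)$ on $k_r\leq k<k_{r+1}$ would give (c). Fix such an $\epsilon$. By the minimax theorem:
\begin{displaymath}
R_k(\epsilon)=\max_{\norm{\mathbf{q}}\leq1}\bigl(\pi_k(\I-\W_k)\mathbf{q}-\epsilon\norm{(\I-\W_k)\mathbf{q}}\bigr).
\end{displaymath}
Let $\mathbf{q}_k$ be a maximizer and $\mathbf{b}_k=(\I-\W_k)\mathbf{q}_k$. Then $\pi_k\mathbf{b}_k\geq\epsilon\norm{\mathbf{b}_k}$ and $R_k(\epsilon)\leq\norm{\mathbf{b}_k}\leq2$. Choose $t_k\in(0,1/8]$ with $t_k\to0$ and $\sum_kt_k\norm{\mathbf{b}_k}=\infty$, and set:
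\begin{displaymath}
\lambda_k=t_k\norm{\mathbf{b}_k}+4^{-k},\qquad\x_k^*=t_k\mathbf{q}_k,\qquad\x_k^+=\frac{t_k}{\lambda_k}\mathbf{b}_k+\W_k\x_k^*.
\end{displaymath}
This system is of the type in (b), with $\lVert\x_k^+\rVert\leq2$ and equilibria $\x_k^*\to0$. The mean $\xi_k=\pi_k\x_k$ satisfies:
\begin{displaymath}
\xi_k-\xi_{k-1}=t_k\pi_k\mathbf{b}_k+\lambda_k(\pi_{k-1}\x_k^*-\xi_{k-1})\geq\lambda_k(\epsilon-t_k-\xi_{k-1})-\epsilon4^{-k}.
\end{displaymath}
If $\x_k\to0$, the right sides sum to $+\infty$ while $\xi_k\to0$, which is impossible. Thus (b) fails.
\end{proof}

Condition (c) can often be checked from the eigenvector centralities of the individual matrices.

\begin{corollary}
Suppose all $w_{k,ii}\geq\gamma>0$, and $\nu_k\W_k=\nu_k$ for probability vectors $\nu_k$ converging to a positive vector $\nu$. Then (H1), (H2) and statement (a) of Theorem \ref{thm:Bounded} hold.
\label{cor:Centrality}
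\end{corollary}
\begin{proof}
Let $c=\frac12\min_i\nu_i$. Fix $n$ and put $\mu_k=\nu\W_n\cdots\W_{k+1}$, so $\mu_n=\nu$. Suppose $\mu_k\geq c$ for $m<k\leq n$. Let $\z_m$ be the $i$-th coordinate vector and $\z_k=\W_k\z_{k-1}$. By Lemma \ref{lem:Gini}:
\begin{displaymath}
G(\mu_{k-1},\z_{k-1})-G(\mu_k,\z_k)\geq\gamma c^2\sum_{j,l}w_{k,jl}|z_{k-1,l}-z_{k-1,j}|\geq\gamma c^2\norm{\z_k-\z_{k-1}}.
\end{displaymath}
The left sides sum to at most $1$. Since $\nu_k(\z_k-\z_{k-1})=0$, we have:
\begin{displaymath}
|(\mu_m-\nu)_i|=|\nu(\z_n-\z_m)|=\Bigl|\sum_{k=m+1}^n(\nu-\nu_k)(\z_k-\z_{k-1})\Bigr|\leq\frac{1}{\gamma c^2}\sup_{k>m}\norm{\nu-\nu_k}_1.
\end{displaymath}
For $m$ at least some $m_0$ independent of $n$, this is at most $c$, and so $\mu_m\geq c$. By downward induction the estimate holds for all $m_0\leq m\leq n$. Letting $n\to\infty$ along a diagonal subsequence gives a social power sequence with $\pi_k\to\nu$ and $\pi_k\geq c$ for $k\geq m_0$. The earlier terms are positive because $\pi_{k-1}\geq\gamma\pi_k$. Hence (H1) and (c) hold, and (H2) follows from the bound on self-weights.
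\end{proof}

\section{A Convergence Theorem for General Contractions}
We now drop (H1) and allow arbitrary equilibria in \eqref{eqn:General}. Our only assumption on the network in this section is:
\begin{equation}
w_{k,ii}\geq\gamma\quad\text{for all }k\text{ and }i,\text{ where }0<\gamma<1.
\label{eqn:Self}
\end{equation}
Put $g=\max\{1,(1-\gamma)/\gamma\}$. Call $\M_k$ \textit{dominated} if $|\M_k|\leq\W_k$ entrywise and the diagonal of $\M_k$ is non-negative. This includes \eqref{eqn:FJ} and its versions on signed graphs. It also includes continuously differentiable maps $f_k$ with fixed points $\x_k^*$ and dominated Jacobians. Averaging the Jacobian over the segment from $\x_k^*$ to $\x_{k-1}$ gives \eqref{eqn:General}, with $\norm{\M_k}$ at most the Lipschitz constant of $f_k$.

The social power at time $k$ with horizon $n$, and its variation, are:
\begin{displaymath}
\pi_k^n=\frac1N\one^T\W_n\cdots\W_{k+1},\qquad V=\sup_n\sum_{k=1}^n\norm{\pi_k^n-\pi_{k-1}^n}_1.
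\end{displaymath}
Thus $\pi_k^n$ is the influence of each agent at time $k$ on the average opinion at time $n$, when no agent is stubborn. Doubly stochastic networks have $V=0$.

\begin{theorem}
Assume \eqref{eqn:Self}. The following are equivalent.
\begin{enumerate}
\item[(a)] In every stable system \eqref{eqn:General} with dominated $\M_k$ and $\x_k^*\to\x^*$, we have $\x_k\to\x^*$.
\item[(b)] Statement (a) holds for the systems with $\M_k=\alpha_k\W_k$, $0<\alpha_k<1$ and $\prod_k\alpha_k=0$.
\item[(c)] $V<\infty$.
\end{enumerate}
If these hold, every stable dominated system satisfies, for all $\z\in\mathbb{R}^N$:
\begin{equation}
\limsup_{k\to\infty}\norm{\x_k-\z}\leq\left(1+\frac2\gamma+2^{N+1}g(1+NV)\right)\limsup_{k\to\infty}\norm{\x_k^*-\z}.
\label{eqn:Gain}
\end{equation}
\label{thm:General}
\end{theorem}

Lemma \ref{lem:Gini} degenerates when some agents have little power. We use instead the Lorenz curve, familiar in Markov chain theory from Lov\'asz and Simonovits \cite{LS90}, and evaluate it at the power of every coalition. For a row vector $\y$ and a set of agents $J$, write $\y(J)=\sum_{i\in J}y_i$. For a positive probability vector $\nu$, let $\sigma(\nu)$ be the number of distinct values $\nu(J)$ over non-empty proper sets $J$.

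\begin{lemma}
Assume \eqref{eqn:Self}. Let $\pi_0,\dots,\pi_n$ be positive probability vectors with $\pi_{k-1}=\pi_k\W_k$. Let $\y_0,\dots,\y_n\geq0$ satisfy $\y_{k-1}\leq\y_k\W_k$, $\norm{\y_n}_1\leq1$ and $\y_n\leq H\pi_n$. Then:
\begin{displaymath}
\sum_{k=1}^n\norm{\y_k-\y_{k-1}}_1\leq1+2^{N+1}g\Bigl(1+H\sum_{k=1}^n\norm{\pi_k-\pi_{k-1}}_1\Bigr).
\end{displaymath}
If $\pi_k=\nu$ for all $k$, the left side is at most $1+2g\sigma(\nu)$.
\label{lem:Length}
\end{lemma}
\begin{proof}
For $\y\geq0$ and $s\geq0$, define:
\begin{displaymath}
F(\pi,\y,s)=\max\left\{\y\theta:\theta\in[0,1]^N,\ \pi\theta\leq s\right\}.
\end{displaymath}
This is non-decreasing in $\y$ and $s$, and lies in $[0,\norm{\y}_1]$. It has three further properties.
\begin{enumerate}
\item $F(\pi\W,\y\W,s)\leq F(\pi,\y,s)$ for row-stochastic $\W$. To see this, replace $\theta$ by $\W\theta$.
\item If $\y\leq H\pi$ and $t\geq0$, then $F(\pi,\y,s+t)\leq F(\pi,\y,s)+Ht$. To see this, scale $\theta$ down until $\pi\theta\leq s$.
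\item If $J$ consists of agents with the largest ratios $y_i/\pi_i$, then $F(\pi,\y,\pi(J))=\y(J)$.
\end{enumerate}
By downward induction, $\y_k\leq H\pi_k$ for all $k$. Let $\Phi_k(J)=F(\pi_k,\y_k,\pi_k(J))$. Fix $k$, and put $\y'=\y_k\W_k$ and $\eta=\frac12\norm{\pi_k-\pi_{k-1}}_1$. Then $\pi_{k-1}(J)\leq\pi_k(J)+\eta$ for every $J$. Define:
\begin{displaymath}
E(J)=\Phi_k(J)-F(\pi_{k-1},\y',\pi_{k-1}(J))+H\eta.
\end{displaymath}
Properties 1 and 2, together with $\y_{k-1}\leq\y'$, give:
\begin{equation}
0\leq E(J)\leq\Phi_k(J)-\Phi_{k-1}(J)+H\eta.
\label{eqn:Drop}
\end{equation}

Order the agents by decreasing $y_i'/\pi_{k-1,i}$, and let $J_r$ contain the first $r$ of them. Take $J=J_r$ and $a=\Phi_k(J)-\y_k(J)\geq0$. By Property 3, $E(J)=\Phi_k(J)-\y'(J)+H\eta$. Write $\W_k=\gamma\I+(1-\gamma)\mathbf{Q}$ with $\mathbf{Q}$ row-stochastic. The vector $\theta=\mathbf{Q}\one_J$ lies in $[0,1]^N$ and satisfies $\pi_k\theta\leq\pi_k(J)+\eta/(1-\gamma)$. By Property 2:
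\begin{displaymath}
\y'(J)=\gamma\y_k(J)+(1-\gamma)\y_k\theta\leq\Phi_k(J)-\gamma a+H\eta.
\end{displaymath}
Thus $0\leq a\leq E(J)/\gamma$, and so:
\begin{displaymath}
|\y_k(J)-\y'(J)|=|E(J)-a-H\eta|\leq gE(J)+H\eta.
\end{displaymath}
The entries of $\y_k-\y'$ sum to zero, and each is a difference of two consecutive partial sums. Therefore:
\begin{equation}
\norm{\y_k-\y_k\W_k}_1\leq2g\sum_{r=1}^{N-1}E(J_r)+2(N-1)H\eta.
\label{eqn:Step}
\end{equation}
Since $E\geq0$, we may extend the sum to all $2^N-2$ non-empty proper sets. Sum over $k$, using \eqref{eqn:Drop} and $0\leq\Phi_k\leq1$:
\begin{displaymath}
\sum_k\norm{\y_k-\y_k\W_k}_1\leq2g(2^N-2)+H\bigl(g(2^N-2)+N-1\bigr)\sum_k\norm{\pi_k-\pi_{k-1}}_1.
\end{displaymath}
The terms $\norm{\y_k\W_k-\y_{k-1}}_1=\norm{\y_k}_1-\norm{\y_{k-1}}_1$ sum to at most $1$, which proves the first bound.

If $\pi_k=\nu$ for all $k$, then $\eta=0$ and $E(J)$ depends only on $\nu(J)$. The numbers $\nu(J_r)$ are distinct. So it is enough to extend the sum in \eqref{eqn:Step} to one fixed set for each of the $\sigma(\nu)$ values. This proves the second bound.
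\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:General}]
Statement (b) is a special case of (a).

\medskip\noindent\textit{(c) implies (a).} Let $\y_n$ be a coordinate vector, $\y_{k-1}=\y_k\M_k$ and $\mathbf{u}_k=|\y_k|$. Then $\mathbf{r}_k=\mathbf{u}_k\W_k-\mathbf{u}_{k-1}$ is non-negative and $\sum_k\norm{\mathbf{r}_k}_1\leq1$. Suppose $y_{k,j}$ and $y_{k-1,j}$ have opposite signs. Since $M_{k,jj}\geq0$, we have $u_{k-1,j}\leq\sum_{i\neq j}u_{k,i}w_{k,ij}$, and so $r_{k,j}\geq\gamma u_{k,j}$. In that case $|y_{k,j}-y_{k-1,j}|\leq|u_{k,j}-u_{k-1,j}|+2u_{k,j}$. In every other case $|y_{k,j}-y_{k-1,j}|=|u_{k,j}-u_{k-1,j}|$. Hence:
\begin{displaymath}
\sum_k\norm{\y_k-\y_{k-1}}_1\leq\sum_k\norm{\mathbf{u}_k-\mathbf{u}_{k-1}}_1+\frac2\gamma.
\end{displaymath}
The vectors $\pi_k^n$ are positive by \eqref{eqn:Self}, so Lemma \ref{lem:Length} applies to $\mathbf{u}_k$ with $\pi_k=\pi_k^n$ and $H=N$. It bounds the right side by the constant in \eqref{eqn:Gain}. Insert this in \eqref{eqn:Dual}, let $n\to\infty$ using stability, and then let $m\to\infty$. This gives \eqref{eqn:Gain}, and therefore (a).

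\medskip\noindent\textit{(b) implies (c).} Suppose $V=\infty$. Each term in the definition of $V$ is at most $2$, so there are $0=n_0<n_1<\cdots$ with:
\begin{displaymath}
\sum_{n_{r-1}<k\leq n_r}\norm{\pi_k^{n_r}-\pi_{k-1}^{n_r}}_1\geq2r^2+1.
\end{displaymath}
On the $r$-th block put $\alpha_k=2^{-1/(n_r-n_{r-1})}$. Starting from $\y_{n_r}=\one^T/N$, we get $\y_k=\beta_k\pi_k^{n_r}$, where $\beta_k$ increases from $1/2$ to $1$ as $k$ goes from $n_{r-1}$ to $n_r$. Thus, over this block:
\begin{displaymath}
\sum_k\norm{\y_k-\y_{k-1}}_1\geq\tfrac12(2r^2+1)-\tfrac12=r^2.
\end{displaymath}
On the same block let $x_{k,i}^*=r^{-1}\operatorname{sign}(y_{k,i}-y_{k-1,i})$. Then $\x_k^*\to0$, but \eqref{eqn:Dual} gives $\norm{\x_{n_r}}+\lVert\x_{n_{r-1}}\rVert\geq r$. The opinions are unbounded, so (b) fails.
\end{proof}

Written in the form \eqref{eqn:FJ}, this last system has unbounded preferences, and the two criteria do differ. For example, let $\W_k=\frac12(\I+\one\nu_k)$, where the probability vectors $\nu_k$ have a positive limit but infinite variation. Corollary \ref{cor:Centrality} applies, while $V=\infty$ because $\nu_k=2\pi_{k-1}^n-\pi_k^n$.

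The exponential dependence on $N$ in Lemma \ref{lem:Length} cannot be avoided.

\begin{theorem}
Assume \eqref{eqn:Self}, and suppose $\nu\W_k=\nu$ for all $k$ and one positive probability vector $\nu$. If $0\leq\M_k\leq\W_k$, then every solution of \eqref{eqn:General} satisfies, for all $n\geq1$ and $\z\in\mathbb{R}^N$:
\begin{displaymath}
\norm{\x_n-\z}\leq\norm{\M_n\cdots\M_1}\norm{\x_0-\z}+\bigl(1+2g\sigma(\nu)\bigr)\max_{k\leq n}\norm{\x_k^*-\z}.
\end{displaymath}
For $\gamma\geq1/2$, the constant is $2N-1$ when $\nu$ is uniform and is at most $2^{N+1}-3$ for every $\nu$. For each $N\geq2$ and $\gamma\in[1/2,1)$, neither number can be lowered.
\label{thm:Sharp}
\end{theorem}
\begin{proof}
The inequality follows from \eqref{eqn:Dual} and the second bound of Lemma \ref{lem:Length}. For $\gamma\geq1/2$ we have $g=1$. Also $\sigma(\nu)=N-1$ for uniform $\nu$, and $\sigma(\nu)\leq2^N-2$ always. Optimality is proved in Appendix \ref{sec:Sharp}.
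\end{proof}

\section{Resolution of the Counter-Examples}
The second example of Section \ref{sec:Counter} has constant social power, but $\W_k\W_k^T=\I$ and the self-weights vanish. It shows that (H2) and \eqref{eqn:Self} cannot simply be omitted. The first example satisfies (H1) and (H2), with:
\begin{equation}
\pi_k=\left\langle\tfrac58,\tfrac38\right\rangle\quad(k\text{ odd}),\qquad\pi_k=\left\langle\tfrac12,\tfrac12\right\rangle\quad(k\text{ even}).
\label{eqn:Power}
\end{equation}
Since $\pi_k-\pi_{k-1}=\pi_k(\I-\W_k)$, condition (c) of Theorem \ref{thm:Bounded} forces $\pi_k-\pi_{k-1}\to0$. This fails in \eqref{eqn:Power}. The same observation gives a dichotomy for arbitrary switching.

\begin{corollary}
Let $\mathcal{W}$ be any set of row-stochastic matrices with diagonal entries at least $\gamma\in(0,1)$, whose graphs have a strongly connected union. If its members share a stationary probability vector, then Theorem \ref{thm:Sharp} and statement (a) of Theorem \ref{thm:General} apply to every sequence drawn from $\mathcal{W}$. Otherwise, some periodic sequence from $\mathcal{W}$ carries a stable system \eqref{eqn:FJ} with bounded preferences in which $\x_k^*\to0$ but $\x_k\not\to0$.
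\end{corollary}
\begin{proof}
Fix a finite list from $\mathcal{W}$ with strongly connected union. Its product is primitive, so the list has at most one common stationary probability vector $\nu$, and this vector is positive. If all of $\mathcal{W}$ fixes $\nu$, then Lemma \ref{lem:Length} with $\y_k=\pi_k^n$ gives $V\leq1+2g\sigma(\nu)$.

Otherwise, adding at most one matrix gives a list with no common stationary probability vector. Repeat this list periodically. The Perron vector of the product over one period generates a positive periodic social power sequence, which cannot be constant. So (H1) and (H2) hold and (c) fails. The proof of Theorem \ref{thm:Bounded} supplies the required system.
\end{proof}

We can now give the exact form of the consensus theorem of \cite{SGSR,G20} on connected switching graphs with self-weights. Here the preferences and the stubbornness coefficients are fixed.

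\begin{theorem}
In \eqref{eqn:Pressure}, suppose each $\mathbf{A}_k$ has a connected graph and a positive diagonal, and that all non-zero entries lie in a fixed interval $[a,1/a]$ with $a>0$. Let $\nu_{k,i}=d_{k,i}/\sum_jd_{k,j}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\x_k\to\bar{x}\one$ for all $\x_0$, all $\x^+$ and all pressures, monotone or not, with $\rho_k\to\infty$ and $\sum_k1/\rho_k=\infty$.
\item[(b)] $\norm{\nu_k-\nu_{k-1}}_1\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The non-zero entries of $\W_k=\mathbf{D}_k^{-1}\mathbf{A}_k$ are at least $b=a^2/N$. By connectivity and the positive diagonals, every product of $N$ consecutive matrices has all entries at least $b^N$. Hence (H1) and (H2) hold, and each such product contracts zero-sum row vectors by the factor $1-b^N$. Symmetry gives $\nu_k\W_k=\nu_k$, so:
\begin{displaymath}
\pi_{k-1}-\nu_{k-1}=(\pi_k-\nu_k)\W_k+(\nu_k-\nu_{k-1}).
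\end{displaymath}
Thus $\pi_k-\nu_k\to0$ implies (b). Conversely, iterating gives $\pi_k-\nu_k=\sum_{j>k}(\nu_j-\nu_{j-1})\W_{j-1}\cdots\W_{k+1}$, so (b) implies $\pi_k-\nu_k\to0$ by the contraction estimate.

Assume (b). Then condition (c) of Theorem \ref{thm:Bounded} holds. The system is stable because $\sum_k\min_i\lambda_{k,i}=\infty$. With $\mathbf{L}_k=\mathbf{D}_k-\mathbf{A}_k$, the equilibria satisfy $\norm{\x_k^*}\leq\norm{\x^+}$ and $(\mathbf{S}+\rho_k\mathbf{L}_k)\x_k^*=\mathbf{S}\x^+$. Therefore $\mathbf{L}_k\x_k^*\to0$ and $\one^T\mathbf{S}\x_k^*=\one^T\mathbf{S}\x^+$. The $\mathbf{L}_k$ lie in a compact set of Laplacians of connected graphs, so $\x_k^*\to\bar{x}\one$. Now (a) follows from Theorem \ref{thm:Bounded}.

If (b) fails, there are times $k_1<k_2<\cdots$ along which $\pi_k\mathbf{D}_k^{-1}$ converges to a non-constant vector $\mathbf{r}$. Choose $\x^+$ with $\sum_is_ix_i^+=0$ and $\sum_ir_is_ix_i^+=1$, so that $\bar{x}=0$. Let $\rho_{k_j}=j$, and let $\rho_k=k^2$ at all other times. From \eqref{eqn:Pressure}:
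\begin{equation}
\pi_k\x_k-\pi_{k-1}\x_{k-1}=\frac{1}{\rho_k}\pi_k\mathbf{D}_k^{-1}\mathbf{S}(\x^+-\x_k).
\label{eqn:Mean}
\end{equation}
If $\x_k\to0$, the right side is $(1+o(1))/j$ at time $k_j$ and $O(k^{-2})$ elsewhere. Its sum diverges, a contradiction. Thus (a) fails.
\end{proof}

\section{Conclusions}
Convergent equilibria and a vanishing product of contraction constants do not determine the limit of an opinion model. What is missing is control of social power. Under (H1) and (H2), with bounded preferences, it must be asymptotically stationary for the current network in the sense of Theorem \ref{thm:Bounded}. With self-weights bounded below and general dominated contractions, its finite-horizon variation must be bounded. Each condition is necessary as well as sufficient. On networks that satisfy them, the limit of a stable system of the corresponding kind can be read off from its equilibria, however slowly or irregularly these converge.

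\appendix
\section{Computation of the Limit}\label{sec:Limit}
In the first example the opinions are bounded, and $\x_k=\W_k\x_{k-1}+O(1/k)$. For odd $k$ the rows of $\W_k$ are equal. Hence $\x_k=\xi_k\one+O(1/k)$ for all $k$, where $\xi_k=\pi_k\x_k$. By \eqref{eqn:Power}, $\pi_k\mathbf{D}_k^{-1}$ equals $\frac{1}{32}\langle5,3\rangle$ for odd $k$ and $\frac{1}{32}\langle4,8\rangle$ for even $k$. Two steps of \eqref{eqn:Mean} give:
\begin{displaymath}
\xi_{2j}-\xi_{2j-2}=\frac{9(0.1-\xi_{2j-2})+11(0.5-\xi_{2j-2})}{64j}+O(j^{-2})=\frac{5}{16j}(0.32-\xi_{2j-2})+O(j^{-2}).
\end{displaymath}
The errors are summable and $\sum_j1/j$ diverges, so $\xi_{2j}\to0.32$. This proves \eqref{eqn:WrongLimit}.

\section{Computation of the Optimal Constants}\label{sec:Sharp}
Take $\x_0=\z=0$ and $\norm{\x_k^*}\leq1$. In this appendix subscripts on $x$ and $\nu$ denote agents. Given $\nu$, we use two kinds of move.
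\begin{enumerate}
\item A \textit{reset} sets $x_1=1$ and changes nothing else. It is one step with $\W=\I$, $\M=\operatorname{diag}(0,1,\dots,1)$ and $x_1^*=1$.
\item An \textit{exchange} $(i,j)$ makes $x_i-x_j=2$, and preserves $\nu_ix_i+\nu_jx_j$ and all other opinions. To realize it, let $\M=\W$ have $w_{ij}=(1-\gamma)\nu_j/(\nu_i+\nu_j)$, $w_{ji}=(1-\gamma)\nu_i/(\nu_i+\nu_j)$ and no other off-diagonal entries. Take $x_i^*=1$ and $x_j^*=-1$. Then $\nu\W=\nu$, and each step multiplies $x_i-x_j-2$ by $\gamma$. The exchange is the limit of repeating this step.
\end{enumerate}
Say a state is \textit{obtainable} from another if it is a limit of states reached by finitely many moves of the allowed kind. Moves are continuous, so this relation is transitive. All states below are obtainable from $0$, and hence are limits of admissible $\x_n$. By the inequality of Theorem \ref{thm:Sharp} they have norm at most $2^{N+1}$. In particular, the maxima taken below exist.

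For uniform $\nu$, the reset and the exchanges $(i+1,i)$ are the orthogonal projections onto the hyperplanes $x_1=1$ and $x_{i+1}-x_i=2$. Cyclic projections onto hyperplanes with a unique common point converge to that point \cite{K37}. Here it is $\langle1,3,\dots,2N-1\rangle$, so the constant $2N-1$ is optimal.

For the general constant, let $\nu_i$ be proportional to $\epsilon^{N-i}$ with $0<\epsilon<1$. Constants in $O(\epsilon)$ depend only on $N$. We prove the following for $1\leq r\leq N-1$.
\begin{quote}
$(P_r)$: Let $a,b\geq r$ be distinct. From any state, exchanges within $\{1,\dots,r-1,a,b\}$ obtain a state with $x_a-x_b\geq2^r-O(\epsilon)$.
\end{quote}
One exchange proves $(P_1)$. Assume $(P_r)$ and let $a>r$. Suppose $\x$ is a state from which exchanges within $\{1,\dots,r,a\}$ cannot increase $x_a$. Apply $(P_r)$ to the pair $(a,r)$, and let $\Delta_i$ be the resulting change in $x_i$. Then $\Delta_a\leq0$, and conservation gives:
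\begin{displaymath}
\nu_r\Delta_r=-\nu_a\Delta_a-\sum_{i<r}\nu_i\Delta_i\geq-O(\epsilon)\nu_r.
\end{displaymath}
So $x_a-x_r$ grew by at most $O(\epsilon)$, and the state $\x$ already satisfied:
\begin{equation}
x_a-x_r\geq2^r-O(\epsilon).
\label{eqn:Gap}
\end{equation}
Symmetrically, if $b>r$ and exchanges within $\{1,\dots,r,b\}$ cannot decrease $x_b$, then $x_r-x_b\geq2^r-O(\epsilon)$. Now let $a,b>r$ be distinct, and maximize $x_a-x_b$ over the states obtainable by exchanges within $\{1,\dots,r,a,b\}$. Both estimates apply at a maximizer, and adding them proves $(P_{r+1})$.

Next we show that, from any state, resets and exchanges within $\{1,\dots,r\}$ obtain $x_r\geq2^r-1-O(\epsilon)$. For $r=1$ use the reset. Given the statement for $r<N$, maximize $x_{r+1}$ using moves within $\{1,\dots,r+1\}$. Then raise $x_r$ by the induction hypothesis. This leaves $x_{r+1}$ maximal, so \eqref{eqn:Gap} gives $x_{r+1}\geq2^{r+1}-1-O(\epsilon)$.

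We have now obtained $x_N\geq2^N-1-O(\epsilon)$. Finally, apply $(P_r)$ with $(a,b)=(r,r+1)$ for $r=N-1,\dots,1$ in turn. By conservation, stage $r$ changes $x_{r+1}$ by only $O(\epsilon)$. At the end:
\begin{displaymath}
x_1\geq2^N-1+\sum_{r=1}^{N-1}2^r-O(\epsilon)=2^{N+1}-3-O(\epsilon).
\end{displaymath}
Letting $\epsilon\to0$ shows that $2^{N+1}-3$ is optimal.

\begin{thebibliography}{99}
\bibitem{SGSR} J. Semonsen, C. Griffin, A. Squicciarini and S. Rajtmajer. Opinion dynamics in the presence of increasing agreement pressure. \textit{IEEE Trans. Cybern.}, 49(4):1270--1278, 2019.
\bibitem{G20} C. Griffin. A comment on and correction to: Opinion dynamics in the presence of increasing agreement pressure. arXiv:2012.05985, 2020.
\bibitem{FJ} N. E. Friedkin and E. C. Johnsen. Social influence and opinions. \textit{J. Math. Sociol.}, 15(3--4):193--206, 1990.
\bibitem{K36} A. Kolmogoroff. Zur Theorie der Markoffschen Ketten. \textit{Math. Ann.}, 112:155--160, 1936.
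\bibitem{PTCF} A. V. Proskurnikov, R. Tempo, M. Cao and N. E. Friedkin. Opinion evolution in time-varying social influence networks with prejudiced agents. arXiv:1704.06900, 2017.
\bibitem{SR25} Stability and robustness of time-varying opinion dynamics: A graph-theoretic approach. arXiv:2510.01580, 2025.
\bibitem{BVGY} L. Ballotta, \'A. V\'ek\'assy, S. Gil and M. Yemini. Friedkin--Johnsen model with diminishing competition. arXiv:2409.12601, 2024.
\bibitem{Z18} B. Ziliotto. Tauberian theorems for general iterations of operators: Applications to zero-sum stochastic games. arXiv:1609.02175, 2016.
\bibitem{TN14} B. Touri and A. Nedi\'c. Product of random stochastic matrices. \textit{IEEE Trans. Automat. Control}, 59(2):437--448, 2014.
\bibitem{C11} B. Chazelle. The total $s$-energy of a multiagent system. \textit{SIAM J. Control Optim.}, 49(4):1680--1706, 2011.
\bibitem{HT13} J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \textit{IEEE Trans. Automat. Control}, 58(1):214--218, 2013.
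\bibitem{DL92} I. Daubechies and J. C. Lagarias. Sets of matrices all infinite products of which converge. \textit{Linear Algebra Appl.}, 161:227--263, 1992.
\bibitem{VEB00} A. Vladimirov, L. Elsner and W.-J. Beyn. Stability and paracontractivity of discrete linear inclusions. \textit{Linear Algebra Appl.}, 312:125--134, 2000.
\bibitem{FCFZ} P. Frasca, R. Carli, F. Fagnani and S. Zampieri. Average consensus on networks with quantized communication. \textit{Int. J. Robust Nonlinear Control}, 19(16):1787--1816, 2009.
\bibitem{LS90} L. Lov\'asz and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In \textit{Proc. 31st IEEE Symp. Foundations of Computer Science}, pages 346--354, 1990.
\bibitem{K37} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \textit{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.
\end{thebibliography}

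\end{document}
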